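# Sorting from Arbitrarily Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of ordering $n$ elements given $r$ independent samples from the Mallows model with noise parameter $\beta$ and unknown true order $\rho$. Rubinstein and Vardi [12] call an order *likelier than nature* if its likelihood is at least that of $\rho$. They find such an order in randomized polynomial time when $\beta^2r=\Omega\big((\log\log n)^2/\log^2 n\big)$.

We remove the assumption on the noise and strengthen the guarantee. For all $n$, $r$ and $\beta$, a deterministic polynomial-time algorithm finds, with high probability, an order whose log-likelihood ratio against $\rho$ is at least $1-o(1)$ times the largest possible. The algorithm is not told $\beta$. When $\beta^2r=\Omega(1/\log^2n)$, which includes the whole range of [12], we compute an exact maximum-likelihood order. Both results extend to samples with different, known noise parameters.

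## 1 Introduction

Suppose that several judges each rank the same items, and that their rankings are noisy copies of one correct ranking. If the judges are accurate or numerous, we can hope to recover that ranking. Otherwise the data do not determine it, but we can still ask for a ranking that explains the data as well as it does. Such a ranking always exists, so any obstacle to finding one is computational. We show that there is no such obstacle, however poor the judges are.

### 1.1 The model

Let $d_K(\pi,\rho)$ be the Kemeny distance, that is, the number of pairs on which $\pi$ and $\rho$ disagree. In the *Mallows model* [11] we observe independent permutations $\pi_1,\dots,\pi_r$ with
$$\Pr[\pi_t\mid\rho]\ \propto\ \exp(-\beta_t\,d_K(\pi_t,\rho)),\qquad \beta_t>0 .$$
The normalizing factor does not depend on $\rho$. We measure the total signal by
$$B=(\beta_1^2+\dots+\beta_r^2)^{1/2}.$$
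In the setting of [3, 12] all the $\beta_t$ equal $\beta$, and $B^2=\beta^2r$.

### 1.2 Our Contributions

**A stronger solution concept.** Define the *advantage* of an order $\sigma$ over nature by
$$\mathrm{adv}(\sigma)=\ln\frac{\prod_t\Pr[\pi_t\mid\sigma]}{\prod_t\Pr[\pi_t\mid\rho]},\qquad \mathrm{adv}^*=\max_\sigma\mathrm{adv}(\sigma)\ge0 .$$
An order is likelier than nature if its advantage is nonnegative, and it has maximum likelihood if its advantage is $\mathrm{adv}^*$. We ask for a $1-\varepsilon$ fraction of $\mathrm{adv}^*$.

**Arbitrary noise.** Our main result meets this requirement with no condition on the parameters.

**Theorem 1.1.** *There is a deterministic algorithm that takes $\varepsilon\in(0,1)$, the samples, and the ratios $\beta_t/\beta_1$, and runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,r)$. For all $n$, $r$, $\rho$ and $\beta_1,\dots,\beta_r$, with probability $1-n^{-\Omega(\log n)}$ its output $\sigma$ satisfies*
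$$\mathrm{adv}(\sigma)\ge(1-\varepsilon)\,\mathrm{adv}^* .$$
*In particular, $\sigma$ is likelier than nature. All implied constants are absolute.*

The time is polynomial even for $\varepsilon=(\log n)^{-c}$, where $c>0$ is a small constant. If $B$ lies between $1/n$ and a small constant, the output is likelier than nature by a factor of $\mathrm e^{\Omega(n)}$ (Remark 5.3).

**Exact maximum likelihood.** In a range larger than that of [12], no relaxation is needed.

**Theorem 1.2.** *Fix $\alpha>0$. There is a deterministic algorithm that takes the samples, the ratios $\beta_t/\beta_1$, and a bound $\Lambda\ge\max\{1,1/B\}$, and finds a maximum-likelihood order with probability at least $1-n^{-\alpha}$. Its running time is $2^{O(\Lambda+\sqrt{\Lambda\log n})}\mathrm{poly}(n,r)$, which is polynomial for $\Lambda=O(\log n)$.*

| Algorithm | Noise tolerance | Solution concept |
|---|---|---|
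| Chierichetti et al. [4] | $\min\{\beta^2,1\}\,r=\Omega(\log n)$ | True order |
| Braverman and Mossel [3] | $\beta r=\Omega(1)$ and $\beta^2=\Omega(1/\log n)$ | Maximum likelihood |
| Rubinstein and Vardi [12] | $\beta^2r=\Omega((\log\log n)^2/\log^2n)$ | $\mathrm{adv}\ge0$ |
| Theorem 1.2 | $\beta^2r=\Omega(1/\log^2n)$ | Maximum likelihood |
| Theorem 1.1 | **No condition** | $\mathrm{adv}\ge(1-o(1))\,\mathrm{adv}^*$ |

Table 1: Polynomial-time guarantees for equal noise parameters.

Both theorems answer, for known parameters, the question in [12, Section 1.4] about samples of unequal quality. We do not treat the noisy comparisons model, which is also studied in [12], and we make no attempt to optimize constants.

### 1.3 Techniques

**Arbitrary noise.** We work with the majority margin of each pair, normalized to have variance at most one. The relevant length scale is $w=\min\{n,1/B\}$. Pairs much farther apart than $w$ rarely have a margin of the wrong sign, and pairs at distance $O(w)$ typically have margins of size $O(1)$. Cutting a rough order into blocks of length $w/\varepsilon$ therefore loses only $O(\varepsilon nw)$ in score. The margins inside the blocks are small enough for an additive approximation in the style of Arora, Frieze and Kaplan [1] and Frieze and Kannan [8].

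We then show that, once $w$ exceeds a constant, nature falls short of the optimum by $\Omega(nw)$. This gap pays for both errors. As a result we need not search exhaustively through a set that contains $\rho$, which is what limits the noise tolerance in [12].

**Exact maximum likelihood.** We refine the hard and soft displacement bounds of [12] to a bound at every scale. Following Braverman and Mossel, we insert the elements one at a time [2] and compare an optimal order with the order obtained by splitting it at a cut [3, Lemma 21]. The new ingredient is an exponential moment bound for the margins across a cut. It loses no logarithmic factor and is uniform in $r$ and the $\beta_t$.

### 1.4 Related Work

**Related models.** The algorithm of [3] has stated running time $n^{1+O(\alpha/(\beta r))}2^{O(\alpha/\beta+1/\beta^2)}\log^2n$. Table 1 reflects this bound, although [12] notes that its analysis treats $r$ as constant. Fotakis, Kalavasis and Stavropoulos [7] extend the approach to incomplete rankings, again with an exponent that grows with $1/(\beta r)$. They estimate positions by counting majority losses, as we do in Section 3.3. Chierichetti et al. [4] study exact recovery of $\rho$ with unequal noise parameters.

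**Worst case analysis.** Minimizing $\sum_td_K(\pi_t,\sigma)$ is NP-hard and admits a PTAS, due to Kenyon-Mathieu and Schudy [10]. That guarantee is too coarse here. When $1/n\le\beta\le1$, the objective at $\rho$ has order $rn/\beta$, so a relative error $\varepsilon$ corresponds to about $\varepsilon rn$ in log-likelihood. Under strong noise the entire advantage is only $O(n)$.

**Fixed parameter algorithms.** Dynamic programs for feedback arc set in tournaments with a square root in the exponent appear in [5, 6, 9]. Ours runs over prefix sets, like that of Fomin and Pilipczuk [6].

## 2 Notations and Parameters

We write $\sigma(i)$ for the position of $i$ in $\sigma$, and $x_+=\max\{x,0\}$. In the analysis we label the elements so that $\rho$ is the identity on $[n]$; the algorithms do not use this labeling. A *pair* is $e=(i,j)$ with $i<j$, and its *length* is $d_e=j-i$. It *crosses* $k$ if $i\le k<j$. An order *inverts* it if $j$ comes before $i$.

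### 2.1 Reconstruction Setting

Let $s_t(i,j)=\mathrm{sign}(\pi_t(j)-\pi_t(i))$ and $a_t=\beta_t/B$, so that $\sum_ta_t^2=1$. The *margins* are
$$q(i,j)=\sum_ta_t\,s_t(i,j)=-q(j,i).$$
For a pair $e=(i,j)$ we write $q_e=q(i,j)$. The *score* of an order $\sigma$ of $V\subseteq[n]$ is
$$S(\sigma)=\sum_{\sigma(i)<\sigma(j)}q(i,j).$$
Let $\mathrm{OPT}(V)$ be the largest score, and let $\mathrm{OPT}=\mathrm{OPT}([n])$. Since $d_K(\pi_t,\sigma)=\frac12\sum_{\sigma(i)<\sigma(j)}(1-s_t(i,j))$, we have
$$\mathrm{adv}(\sigma)=\tfrac B2\,\big(S(\sigma)-S(\rho)\big).\tag{1}$$
Reversing an order negates its score. Hence an order of nonnegative score is easy to find on any set.

Our algorithms are invariant under positive scaling of $q$, so the ratios $\beta_t/\beta_1$ suffice to run them. We take these ratios to be rational and suppress polynomial factors in their bit length.

### 2.2 Proximity of Permutations

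For an order $\sigma$ of $V$, let $\sigma[k]$ be the set of its first $k$ elements. This set is empty for $k\le0$ and equals $V$ for $k\ge|V|$.

**Definition 2.1.** Orders $\sigma,\tau$ of $V$ are *$M$-close* if, for all integers $k$ and $d\ge0$, both $\sigma[k]\setminus\tau[k+d]$ and $\tau[k]\setminus\sigma[k+d]$ have at most $M/(d+1)$ elements.

**Observation 2.2.** *Two orders that are $M$-close to a third are $4M$-close to each other.*

*Proof.* Pass through the prefix of length $k+\lfloor d/2\rfloor$ of the third order. Each of the two steps contributes at most $2M/(d+1)$ elements. ∎

### 2.3 Parameters

We set
$$w=\min\{n,1/B\},\qquad\theta=\mathrm e^{-60},\qquad\Delta=\lceil96/(\theta B)\rceil .$$

### 2.4 Standard Inequalities

*Hoeffding's lemma* states that a centered random variable $Y$ with values in an interval of length $c$ has $\mathbb E\,\mathrm e^{Y}\le\mathrm e^{c^2/8}$.

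*McDiarmid's inequality* concerns a function $F$ of independent variables, where changing the $i$th variable changes $F$ by at most $c_i$. It bounds each of $\Pr[F\ge\mathbb EF+x]$ and $\Pr[F\le\mathbb EF-x]$ by $\exp(-2x^2/\sum_ic_i^2)$.

*Hardy's inequality* states that $\sum_k\big(\frac1k\sum_{i\le k}c_i\big)^2\le4\sum_kc_k^2$ for nonnegative $c_i$.

## 3 Sorting an Almost Sorted List

This section is deterministic, and $q$ may be any antisymmetric function. We give two algorithms, each of which succeeds if $q$ roughly agrees with $\rho$ in a suitable sense. Sections 4 and 5 verify their hypotheses for Mallows samples.

### 3.1 Exact Sorting

Define the *deficit* at $k$ by
$$W_k=\sum_{e\text{ crosses }k}\big(\tfrac1{16}-q_e\big)_+ .$$

**Theorem 3.1.** *Given $q$ and $M\ge1$, one can compute an order in time $2^{O(\sqrt M)}\mathrm{poly}(n)$ that is optimal whenever $16W_k\le M$ for all $k$.*

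Call an order of a subset of $[n]$ *tame* if, for every $k$, it inverts at most $M$ pairs that cross $k$.

**Claim 3.2.** *A tame order of $V$ is $M$-close to $\rho|_V$. If $16W_k\le M$ for all $k$, then every optimal order of every $V\subseteq[n]$ is tame.*

*Proof.* Let $P$ be a prefix of a tame order and $P'$ a prefix of $\rho|_V$, with sizes differing by $d$. The sets $P'\setminus P$ and $P\setminus P'$ have sizes $x$ and $x+d$, in some order. Every pair in $(P'\setminus P)\times(P\setminus P')$ is inverted and crosses $\max P'$. Thus $x(x+d)\le M$, which gives $x\le M/(d+1)$.

Now let $\sigma$ be optimal on $V$, and let $X$ be its set of inverted pairs crossing $k$. Move the elements of $V\cap[k]$ ahead of the others, keeping the order within each group. The score changes by $2\sum_{e\in X}q_e$, so this sum is at most $0$. Therefore $|X|/16\le\sum_{e\in X}(\frac1{16}-q_e)\le W_k$. ∎

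*Proof of Theorem 3.1.* We add the elements one at a time, in any sequence. Suppose that we have an order $\tau$ of $U$, and let $V=U\cup\{v\}$. Put $h=\lceil2\sqrt M\rceil$. For each $0\le k\le|U|$, list the subsets of $U$ that differ from $\tau[k]$ as follows, where positions refer to $\tau$:

- arbitrarily in the positions $(k-h,k+h]$;
- in at most $h/2^s$ elements in each of the ranges $(k+2^sh,\,k+2^{s+1}h]$ and $(k-2^{s+1}h,\,k-2^sh]$, for every $s\ge0$.

A set of size $N$ has at most $(\mathrm eN/x)^x$ subsets of size at most $x$, for $0<x\le N$. So for each $k$ we list at most
$$4^h\prod_{s\ge0}(\mathrm e\,4^s)^{2h/2^s}=2^{O(h)}$$
sets. Taking $d=2^sh$ in Definition 2.1 shows that the lists contain all prefixes of all orders that are $4M$-close to $\tau$.

Form an acyclic digraph whose nodes are the listed sets, each taken with and without $v$. Whenever $P$ and $P\cup\{u\}$ are distinct nodes, add an arc between them of weight $\sum_{i\in P}q(i,u)$. A path from $\emptyset$ to $V$ is an order of $V$, and its weight is the score. One such path is $\tau$ followed by $v$. We compute a heaviest path and continue with the order it defines.

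Assume the hypothesis, and assume inductively that $\tau$ is optimal on $U$. Let $\sigma$ be optimal on $V$. By Claim 3.2, both $\tau$ and $\sigma$ are tame, and hence so is $\sigma|_U$. By Observation 2.2, $\sigma|_U$ is $4M$-close to $\tau$. Thus $\sigma$ is one of the paths, and the new order is optimal. ∎

### 3.2 Sorting a Single Block

The next lemma adapts the method of [1, 8] to weights that are bounded only in mean square. Write $\|q\|_V=(\sum_{i,j\in V}q(i,j)^2)^{1/2}$.

**Lemma 3.3.** *Given $V$ and $\delta\in(0,1)$, one can deterministically find an order of $V$ with score at least $\mathrm{OPT}(V)-\delta|V|\,\|q\|_V$, in time $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(|V|)$.*

*Proof.* Let $m=|V|$, let $Q$ be the matrix of margins on $V$, and put $g=\lceil4/\delta^2\rceil$ and $p=\lceil(12g/\delta)^2\rceil$. An *assignment* is a nonnegative $m\times g$ matrix $X$ whose rows sum to $1$. Denote its columns by $X_1,\dots,X_g$, and let
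$$f(X)=\sum_{a<b}X_a^{\mathsf T}QX_b .$$

Any assignment yields an order of score at least $f(X)$. Indeed, $Q$ has zero diagonal, so $f$ is affine in each row, and we can round the rows one by one to $0/1$ vectors without decreasing $f$. We then list the resulting $g$ groups in sequence, giving each an internal order of nonnegative score.

Conversely, cut an optimal order into $g$ consecutive groups of size at most $\lceil m/g\rceil$, and let $X^*$ be the corresponding assignment. At most $m^2/g$ pairs lie inside groups. By Cauchy–Schwarz,
$$f(X^*)\ge\mathrm{OPT}(V)-\tfrac\delta2m\|q\|_V .$$

Let $v_1,\dots,v_p$ be the top right singular vectors of $Q$, or all of them if $m<p$. Every remaining singular value is at most $\|q\|_V/\sqrt p$. Hence, for all $x$,
$$\|Qx\|_2\le\|q\|_V\Big(\max_s|\langle v_s,x\rangle|+\|x\|_2/\sqrt p\Big).\tag{2}$$
Guess each number $\langle v_s,X_a^*\rangle\in[-\sqrt m,\sqrt m]$ to within $\sqrt{m/p}$. This takes at most $(\sqrt p+2)^{pg}$ guesses. For each guess, use linear programming to look for an assignment $X$ with every $\langle v_s,X_a\rangle$ within $\sqrt{m/p}$ of the guessed value. Round each assignment found, and keep the best order.

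For a correct guess the program is feasible. By (2), every solution satisfies $\|Q(X_a-X^*_a)\|_2\le3\|q\|_V\sqrt{m/p}$ for all $a$. Moreover,
$$f(X)-f(X^*)=\sum_a(X_a-X_a^*)^{\mathsf T}Q\sum_{b>a}X_b+\sum_b\Big(\sum_{a<b}X^*_a\Big)^{\mathsf T}Q(X_b-X_b^*).$$
The inner sums have norm at most $\sqrt m$, and $Q^{\mathsf T}=-Q$. So $|f(X)-f(X^*)|\le6gm\|q\|_V/\sqrt p\le\frac\delta2m\|q\|_V$.

The argument needs (2) only up to a constant factor, which can be absorbed into $p$. A singular value decomposition computed to polynomially many bits therefore suffices. ∎

### 3.3 Approximate Sorting

Call a pair *regular* if $0<q_e<2d_e/w$, and *irregular* otherwise.

**Theorem 3.4.** *Suppose that $1\le w\le n$ and*
$$\sum_{e\text{ irregular}}\big((d_e/w)^2+q_e^2\big)\le C_0\,nw.\tag{3}$$
*Given $q$ and $\eta\in(0,1)$, but not $w$, one can deterministically find an order with score at least $\mathrm{OPT}-O(\eta nw)$. The implied constant depends only on $C_0$. The running time is $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(n)$ on every input.*

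*Proof.* Let $x_i=1+|\{j:q(j,i)>0\}|$. For integers $1\le\ell\le\lceil n/\eta\rceil$ and $0\le z<\ell$, group the elements into blocks according to $\lfloor(x_i+z)/\ell\rfloor$. List the blocks in increasing order of this value, and sort each block by Lemma 3.3 with $\delta=\eta^3$. Return the best order over all $\ell$ and $z$. We analyze the choice $\ell=\lceil w/\eta\rceil$ with $z$ uniformly random.

Call a pair *misplaced* if its elements lie in different blocks and the order of these blocks opposes the sign of its margin. Every order has score at most $\sum_V\mathrm{OPT}(V)$, summed over the blocks, plus the sum of $|q_e|$ over pairs between blocks. So our order falls short of $\mathrm{OPT}$ by at most
$$2\sum_{e\text{ misplaced}}|q_e|+\delta\sum_V|V|\,\|q\|_V.\tag{4}$$

Let $b_i$ be the number of irregular pairs containing $i$. Then $|x_i-i|\le b_i$. At most two pairs containing $i$ have any given length, so the squared lengths of these $b_i$ pairs sum to at least $b_i^3/12$. By (3) and Hölder's inequality,
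$$\sum_ib_i^3=O(nw^3),\qquad\sum_ib_i=O(nw).\tag{5}$$
We *charge* each pair to an endpoint with the larger value of $b$.

**Between blocks.** The pair $e=(i,j)$ is separated with probability at most $|x_i-x_j|/\ell\le(d_e+b_i+b_j)/\ell$. Summing over irregular pairs, (3) gives $\sum|q_e|d_e=O(nw^2)$. By Cauchy–Schwarz,
$$\sum|q_e|(b_i+b_j)\le(C_0nw)^{1/2}\Big(2\sum_ib_i^3\Big)^{1/2}=O(nw^2).$$

A regular pair $(i,j)$ can be misplaced only if $x_j<x_i$. If such a pair is charged to $v$, then $d_e\le2b_v$ and $x_i-x_j\le2b_v$, and regularity gives $q_e\le4b_v/w$. At most $4b_v$ such pairs are charged to $v$. Their total expected contribution is thus at most $32\sum_vb_v^3/(w\ell)$. Altogether, the first term of (4) has expectation $O(nw^2/\ell)$.

**Inside blocks.** A pair that lies inside a block and is charged to $v$ has length at most $\ell+2b_v$. There are at most $2(\ell+2b_v)$ such pairs. Using (3), (5) and $w\le\ell$, we obtain
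$$\sum_V|V|^2\le n+4\sum_v(\ell+2b_v)=O(n\ell),$$
$$\sum_V\|q\|_V^2\le2C_0nw+\frac{16}{w^2}\sum_v(\ell+2b_v)^3=O(n\ell^3/w^2).$$
By Cauchy–Schwarz, the second term of (4) is $O(\delta n\ell^2/w)$.

For some $z$, the loss is therefore $O(nw^2/\ell+\eta^3n\ell^2/w)=O(\eta nw)$. ∎

## 4 Exact Order Aggregation

Theorem 1.2 follows from Theorem 3.1 and the following tail bound.

**Proposition 4.1.** *For every $k$ and $u>0$, we have $\Pr[W_k>6\Delta(\Delta+u)]\le2\mathrm e^{-u}$.*

**Proof outline.** The difficulty is that the margins of different pairs are dependent. Subsection 4.1 expresses a sample through independent variables, which is enough to handle pairs shorter than $\Delta$. Subsection 4.2 bounds the exponential moment of a weighted sum of margins, provided that no element carries too much weight. Subsection 4.3 chooses the weights so that they pay for a union bound over the possible sets of long pairs with small margin.

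### 4.1 The Generating Process

Consider one Mallows permutation $\pi$ of $[m]$ with parameter $\beta$. Let $s_e=-1$ if $\pi$ inverts $e$, and $s_e=1$ otherwise. Let $R(i)$ count the inverted pairs whose smaller element is $i$, and let $R'(j)$ count those whose larger element is $j$. The following properties are standard.

**Fact 4.2.**

(a) *The $R(i)$ are independent, and $\Pr[\beta R(i)\ge x]\le\mathrm e^{-x}$. The same holds for the $R'(j)$.*

(b) *The restrictions of $\pi$ to disjoint intervals of elements are independent Mallows permutations with parameter $\beta$.*

(c) *Each element takes each position with probability between $\mathrm e^{-\beta m}/m$ and $\mathrm e^{\beta m}/m$.*

(d) *Change $R(k)$ and keep the other $R(i)$ fixed. Apart from pairs containing $k$, only pairs $(i,j)$ with $i<k<j$ can flip, and at most one does so for each $i$. Whether one flips, and the rank of that $j$ among $k+1,\dots,m$ in $\pi$, depend only on $R(1),\dots,R(k-1)$ and the two values of $R(k)$.*

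*Proof.* We recover $\pi$ by giving $i=1,2,\dots$ in turn the $(R(i)+1)$st free position. This is a bijection between $\prod_i\{0,\dots,m-i\}$ and the permutations, and $d_K(\pi,\rho)=\sum_iR(i)$. So the $R(i)$ are independent truncated geometric variables. This and the symmetric argument for $R'$ give (a).

Permuting an interval of elements among the positions it occupies does not change the number of inversions with an endpoint outside the interval. This gives (b). Moving a single element changes $d_K$ by less than $m$, which gives (c).

In (d), the elements below $k$ keep their positions, and those above $k$ keep their relative order. For $i<k$, the number of positions before $\pi(i)$ that are still free after $k$ is placed changes by at most one. If it changes between $x$ and $x+1$, then $i$ flips with the element of rank $x+1$ among $k+1,\dots,m$. ∎

The probability that a pair is inverted was computed by Mallows [11]. We need only the following estimate.

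**Lemma 4.3.** $\frac17\min\{1,\beta d_e\}\le\mathbb Es_e\le\beta d_e$.

*Proof.* Let $e=(i,j)$ and $d=d_e$. By Fact 4.2(b) we may restrict to $\{i,\dots,j\}$. Fix the order of the $d-1$ inner elements. For $0\le N<d$ and each orientation of $e$, there are $d-N$ ways to insert $i$ and $j$ with exactly $N$ elements between them. The insertion creates $d+N$ inversions if $e$ is inverted, and $d-1-N$ otherwise. Hence
$$\frac{\Pr[s_e=1]}{\Pr[s_e=-1]}=\frac{\sum_N(d-N)\,\mathrm e^{\beta(N+1)}}{\sum_N(d-N)\,\mathrm e^{-\beta N}} .$$
This ratio is at most $\mathrm e^{2\beta d}$. Under the weights $d-N$, the mean of $N$ is $(d-1)/3$, so by Jensen's inequality the ratio is at least $\mathrm e^{\beta d/3}$. Thus $\tanh(\beta d/6)\le\mathbb Es_e\le\tanh(\beta d)$. The lemma follows because $\tanh$ is concave on $[0,\infty)$ and $\tanh(1/6)>1/7$. ∎

Since the samples are independent, Lemma 4.3 and McDiarmid's inequality give
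$$0\le\mathbb Eq_e\le Bd_e,\qquad\mathrm{Var}\,q_e\le1,\qquad\Pr[|q_e-\mathbb Eq_e|\ge x]\le2\mathrm e^{-x^2/2}.\tag{6}$$

**Lemma 4.4.** *Take disjoint intervals of size at most $\ell$ and total size at most $N$. Let $F$ be a function of the margins of the pairs inside these intervals, with $|F(q)-F(q')|\le\lambda\sum_e|q_e-q'_e|$. Then each of $\Pr[F\ge\mathbb EF+x]$ and $\Pr[F\le\mathbb EF-x]$ is at most $\exp(-x^2/(8\lambda^2N\ell^2))$.*

*Proof.* Encode the restriction of each sample to each interval by its own variables $R(\cdot)$. All of these variables are independent. By Fact 4.2(d), changing one variable of sample $t$ flips at most $2\ell$ pairs, so it changes $F$ by at most $4\lambda\ell a_t$. The squares of these bounds sum to at most $16\lambda^2N\ell^2$. Apply McDiarmid's inequality. ∎

### 4.2 Weighted Sums of Comparisons

We return to a single sample on $[m]$. Given weights $y_e\ge0$, let $c_v=\sum_{e\ni v}y_e$.

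**Lemma 4.5.** *The sum $Y=\sum_ey_es_e$ satisfies $\mathbb E\exp(\mathbb EY-Y)\le\exp\big(5\mathrm e^{2\beta m}\sum_vc_v^2\big)$.*

*Proof.* Reveal $R(1),\dots,R(m-1)$ in turn, and consider the Doob martingale of $Y$. Fix the values before step $k$, and compare two values of $R(k)$ using the same later variables.

Pairs containing $k$ change $Y$ by at most $2c_k$. By Fact 4.2(d), a pair $(i,j)$ with $i<k<j$ flips only if $j$ has one prescribed rank among $k+1,\dots,m$. The order of these elements is a Mallows permutation independent of $R(1),\dots,R(k)$. By Fact 4.2(c), the pair flips with probability at most $\mathrm e^{\beta m}/(m-k)$.

So the $k$th increment lies in an interval of length at most $2c_k+2\mathrm e^{\beta m}\bar c_k$, where $\bar c_k=\frac1{m-k}\sum_{j>k}c_j$. Applying Hoeffding's lemma at each step bounds the expectation by $\exp\big(\sum_kc_k^2+\mathrm e^{2\beta m}\sum_k\bar c_k^2\big)$. Hardy's inequality for the reversed sequence gives $\sum_k\bar c_k^2\le4\sum_kc_k^2$. ∎

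Call nonnegative weights *$\beta$-spread* if they are supported on pairs that cross one fixed $k$, and
$$\sum_{e\ni v,\ d_e\le D}y_e\le\theta\beta D\qquad\text{for all elements $v$ and all $D\ge0$.}$$

**Lemma 4.6.** *If the weights are $\beta$-spread, then*
$$\mathbb E\exp\Big(-\sum_ey_es_e\Big)\le\exp\Big(-\frac18\sum_ey_e\min\{1,\beta d_e\}\Big).$$

*Proof.* Write $\mu=\sum_ey_e\min\{1,\beta d_e\}$. Split the pairs according to whether $\beta d_e\le12$. By Cauchy–Schwarz, it suffices to prove $\mathbb E\exp(-2\sum_ey_es_e)\le\mathrm e^{-\mu/4}$ for weights supported on either class alone.

**Case $\beta d_e\le12$.** These pairs all cross $k$, so they lie in an interval of at most $24/\beta$ elements. By Fact 4.2(b) we may restrict to that interval. Since the weights are $\beta$-spread,
$$\sum_vc_v^2\le2\sum_v\sum_{e\ni v}y_e\sum_{f\ni v,\ d_f\le d_e}y_f\le4\theta\sum_ey_e\beta d_e\le48\theta\mu .$$
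Apply Lemmas 4.3 and 4.5 to the weights $2y_e$. The expectation is at most $\exp(-\frac27\mu+960\,\mathrm e^{48}\theta\mu)\le\mathrm e^{-\mu/4}$.

**Case $\beta d_e>12$.** Here $\mu=\sum_ey_e$. If $e=(i,j)$ is inverted, then each of $i+1,\dots,j-1$ comes before $i$ or after $j$. Hence $R(i)+R'(j)\ge d_e$. The total weight of inverted pairs is therefore at most $F+F'$, where
$$F=\sum_iF_i,\qquad F_i=\sum_{e=(i,j)}y_e\,\mathbf 1[d_e\le2R(i)],$$
and $F'$ is defined in the same way from the $R'(j)$.

We have $F_i\le2\theta\beta R(i)$, and $F_i=0$ unless $\beta R(i)>6$. Put $\mu_i=\sum_{e=(i,j)}y_e$. Using $\mathrm e^x\le1+x\mathrm e^x$ and then Fact 4.2(a),
$$\mathbb E\,\mathrm e^{8F_i}\le1+8\mu_i\,\mathbb E\big[\mathbf 1[\beta R(i)>6]\,\mathrm e^{\beta R(i)/2}\big]\le1+16\mathrm e^{-3}\mu_i\le\mathrm e^{\mu_i}.$$
The $F_i$ are independent, so $\mathbb E\,\mathrm e^{8F}\le\mathrm e^\mu$, and likewise for $F'$. By Cauchy–Schwarz,
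$$\mathbb E\exp\Big(-2\sum_ey_es_e\Big)\le\mathrm e^{-2\mu}\,\mathbb E\,\mathrm e^{4F+4F'}\le\mathrm e^{-\mu}.\qquad∎$$

**Corollary 4.7.** *If the weights are $B$-spread and supported on pairs with $d_e\ge1/B$, then $\mathbb E\exp(-\sum_ey_eq_e)\le\exp(-\frac18\sum_ey_e)$.*

*Proof.* The weights $a_ty_e$ are $\beta_t$-spread. Multiply the bounds of Lemma 4.6 over the samples, and note that $\sum_ta_t\min\{1,a_tBd_e\}\ge\sum_ta_t^2=1$. ∎

### 4.3 Bounding the Deficit

*Proof of Proposition 4.1.* Write $W_k=W'+W''$, where $W'$ is the contribution of the pairs shorter than $\Delta$.

**Short pairs.** At most $\Delta^2/2$ such pairs cross $k$, and they lie in an interval of size at most $2\Delta$. By (6), each contributes at most $17/16$ in expectation, so $\mathbb EW'\le\Delta^2$. By Lemma 4.4, except with probability $\mathrm e^{-u}$,
$$W'\le\Delta^2+8\sqrt{\Delta^3u}\le5\Delta(\Delta+u).$$

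**Long pairs.** Fix a residue $0\le z<\Delta$. Let $\Gamma$ consist of the pairs that cross $k$ and have $d_e=m_e\Delta+z$ for an integer $m_e\ge1$, which we call the *level* of $e$. An element belongs to at most one pair of $\Gamma$ at each level. Let $W^{(z)}$ be the contribution of $\Gamma$ to $W_k$.

A *witness* consists of sets $H\subseteq X\subseteq\Gamma$ such that $H$ is a matching and every $f\in X$ shares an element with some $e\in H$ with $m_f\le m_e$. For a given $H$ there are at most $\prod_{e\in H}4^{m_e}$ choices of $X$. To a witness we attach the weights
$$y_e=48\big(\mathbf 1[e\in X]+m_e\mathbf 1[e\in H]\big).$$
At any element, the pairs of length at most $D$ have total weight at most $96D/\Delta\le\theta BD$. So Corollary 4.7 applies to each fixed witness, and gives
$$\mathbb E\exp\Big(\sum_ey_e\big(\tfrac1{16}-q_e\big)\Big)\le\exp\Big(-\frac1{16}\sum_ey_e\Big)\le\prod_{e\in H}\mathrm e^{-3m_e}.$$

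Now take $X=\{e\in\Gamma:q_e<1/16\}$, and choose a maximal matching $H\subseteq X$ greedily in order of decreasing level. This is a witness, and its weights satisfy $48W^{(z)}\le\sum_ey_e(\frac1{16}-q_e)$. Summing over all witnesses, we get
$$\mathbb E\,\mathrm e^{48W^{(z)}}\le\sum_H\prod_{e\in H}(4\mathrm e^{-3})^{m_e}\le\prod_{e\in\Gamma}(1+\mathrm e^{-m_e})\le\exp\Big(\Delta\sum_{m\ge1}(m+1)\mathrm e^{-m}\Big)\le\mathrm e^{2\Delta}.$$
Here we used that $\Gamma$ has at most $(m+1)\Delta$ pairs of level $m$.

Since $W''/\Delta$ is the average of the $W^{(z)}$, convexity gives $\mathbb E\exp(48W''/\Delta)\le\mathrm e^{2\Delta}$. By Markov's inequality, $W''\le\Delta(2\Delta+u)/48$ except with probability $\mathrm e^{-u}$. Adding the two bounds proves the proposition. ∎

*Proof of Theorem 1.2.* Let $u=(\alpha+1)\ln n+1$ and $\bar\Delta=\lceil96\Lambda/\theta\rceil\ge\Delta$. Apply Theorem 3.1 with $M=96\bar\Delta(\bar\Delta+u)$. By Proposition 4.1, its hypothesis fails with probability at most $2n\mathrm e^{-u}\le n^{-\alpha}$. Finally, $\sqrt M=O(\Lambda+\sqrt{\Lambda\log n})$. ∎

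## 5 Order Aggregation at Every Noise Level

We now prove Theorem 1.1. We first verify the hypothesis of Theorem 3.4, and then show that its additive error is small compared with the gap between nature and the optimum. In this section $n$ exceeds a sufficiently large absolute constant; smaller instances are solved by exhaustive search.

### 5.1 Bounding the Irregular Pairs

**Lemma 5.1.** *There is an absolute constant $C_0$ such that, if $w\ge1$, then (3) holds with probability $1-n^{-\Omega(\log n)}$.*

*Proof.* Let $\psi_e(x)=\big(1-16\,\mathrm{dist}(x,\mathbb R\setminus(0,2d_e/w))\big)_+$. This function is $16$-Lipschitz, and $\psi_e(q_e)=1$ when $e$ is irregular. With $c=\theta/16$, we claim that
$$\Pr[\psi_e(q_e)>0]\le3\mathrm e^{-cd_e/w}.\tag{7}$$
This is trivial if $d_e\le w$. Otherwise $w<n$, so $w=1/B$. The event requires $q_e<\frac1{16}$ or $q_e>2d_e/w-\frac1{16}$. Corollary 4.7, with the single weight $y_e=\theta d_e/w$, bounds the first probability by $\mathrm e^{-cd_e/w}$. By (6), the second is at most $2\exp(-(d_e/w)^2/8)$. This proves (7).

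Let $T=\ln^2n$. By (6), (7) and a union bound, with probability $1-n^{-\Omega(\log n)}$ all pairs longer than $Tw$ are regular and all other pairs have $|q_e|\le2T$. On this event, the left side of (3) is at most
$$F=\sum_{e:\ d_e\le Tw}\psi_e(q_e)\big((d_e/w)^2+\min\{q_e^2,4T^2\}\big).$$
By (6) and $B\le1/w$, we have $\mathbb Eq_e^4=O((1+d_e/w)^4)$. Cauchy–Schwarz and (7) now give
$$\mathbb EF\le n\sum_{d\ge1}O\big((1+d/w)^2\,\mathrm e^{-cd/(2w)}\big)=O(nw).$$

Take two partitions of $[n]$ into intervals of length $2\lceil Tw\rceil$, shorter at the ends, that are offset by $\lceil Tw\rceil$. Every pair appearing in $F$ lies inside an interval of at least one of them. Thus $F$ is a sum of two functions to which Lemma 4.4 applies, with $\lambda=O(T^2)$, $\ell=O(Tw)$ and $N=n$. Each exceeds its mean by $nw$ with probability at most $\exp(-\Omega(n/T^6))$. ∎

### 5.2 The Gap between the True and Optimal Orders

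**Lemma 5.2.** *There are absolute constants $w_0\ge1$ and $c_0>0$ such that, if $w\ge w_0$, then $\mathrm{OPT}-S(\rho)\ge c_0nw$ with probability $1-\mathrm e^{-\Omega(n)}$.*

*Proof.* Let $I$ be an interval of $\ell$ elements, where $2\le\ell\le w$. For $i\in I$, put
$$Z_i=\sum_{j\in I}q(i,j)=\sum_ta_t(\ell+1-2p_t),$$
where $p_t$ is the position of $i$ in $\pi_t|_I$. Since $\beta_t\ell\le Bw\le1$, Fact 4.2(b) and (c) show that $p_t$ takes each value in $[\ell]$ with probability at least $1/(\mathrm e\ell)$. Its variance is therefore at least $1/\mathrm e$ times that of a uniform position. Hence
$$\mathrm{Var}\,Z_i\ge\frac{\ell^2-1}{3\mathrm e}\ge\frac{\ell^2}{4\mathrm e}.$$
McDiarmid's inequality shows that $\tilde Z_i=Z_i-\mathbb EZ_i$ has fourth moment $O(\ell^4)$. By Hölder's inequality,
$$\mathbb E|Z_i|\ge\tfrac12\mathbb E|\tilde Z_i|\ge\frac{(\mathbb E\tilde Z_i^2)^{3/2}}{2(\mathbb E\tilde Z_i^4)^{1/2}}\ge\kappa\ell$$
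for an absolute constant $\kappa\in(0,1]$.

Place $P=\{i\in I:Z_i>0\}$ ahead of $I\setminus P$, and give each part an order of nonnegative score. By antisymmetry, the pairs between the parts contribute $\sum_{i\in P}Z_i=\frac12\sum_{i\in I}|Z_i|$. Therefore $\mathbb E\,\mathrm{OPT}(I)\ge\kappa\ell^2/2$. On the other hand, (6) gives $\mathbb ES(\rho|_I)\le\ell^3/(2w)$.

Set $w_0=4/\kappa$ and $\ell=\lfloor\kappa w/2\rfloor$, so that $\ell\ge\max\{2,\kappa w/4\}$. Take $\lfloor n/\ell\rfloor\ge n/(2\ell)$ disjoint intervals of size $\ell$, and let
$$F=\sum_I\big(\mathrm{OPT}(I)-S(\rho|_I)\big).$$
Each term has mean at least $\kappa\ell^2/4$, so $\mathbb EF\ge\kappa n\ell/8$. By Lemma 4.4 with $\lambda=2$, we have $F\ge\kappa n\ell/16$ except with probability $\mathrm e^{-\Omega(n)}$. Reordering each of these intervals optimally within $\rho$ raises the score by exactly $F$. The lemma follows with $c_0=\kappa^2/64$. ∎

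### 5.3 Algorithm

*Proof of Theorem 1.1.* Let $\Delta_0=\lceil96w_0/\theta\rceil$. We compute two orders and return the one with the higher score:

1. the order of Theorem 3.1, with $M=96\Delta_0(\Delta_0+\ln^2n)$;
2. the order of Theorem 3.4, with $\eta$ a constant multiple of $\varepsilon$ small enough that the error bound is at most $\varepsilon c_0nw$.

Neither step uses $B$. Since $\sqrt M=O(\log n)$, the total time is $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,r)$.

Suppose first that $w<w_0$. As $n\ge w_0$, this means $B>1/w_0$, and so $\Delta\le\Delta_0$. By Proposition 4.1 with $u=\ln^2n$, the first order is optimal except with probability $2n\,\mathrm e^{-\ln^2n}$.

Suppose now that $w\ge w_0$. The conclusions of Lemmas 5.1 and 5.2 both hold with probability $1-n^{-\Omega(\log n)}$. In that event the second order has score at least
$$\mathrm{OPT}-\varepsilon c_0nw\ \ge\ \mathrm{OPT}-\varepsilon\,(\mathrm{OPT}-S(\rho)).$$

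In both cases the output satisfies $S(\sigma)-S(\rho)\ge(1-\varepsilon)(\mathrm{OPT}-S(\rho))$. By (1), this is the assertion of the theorem. ∎

**Remark 5.3.** Under (3) there are $O(nw)$ irregular pairs, since at most $nw$ pairs have length at most $w$. Hence
$$\mathrm{OPT}-S(\rho)\le2\sum_{e\text{ irregular}}|q_e|\le\sum_{e\text{ irregular}}(1+q_e^2)=O(nw).$$
Together with Lemma 5.2 and (1), this shows that $\mathrm{adv}^*=\Theta(n\min\{1,nB\})$ with high probability whenever $w\ge w_0$. For $\varepsilon\le1/2$, the advantage of our output has the same order.
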